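\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\large Products of Dependent Weibull-Type Risks:}
\centerline{\bf\large A Necessary and Sufficient Condition on the Copula}
\vskip .4cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip .4cm

\noindent{\bf Abstract:} Hashorva and Weng (2014) found the tail asymptotics of the product of two Weibull-type risks whose conditional tails stay within polynomial factors of the unconditional ones. We treat any fixed number of risks and an arbitrary copula. For given Weibull exponents, we obtain a condition on the copula which is necessary and sufficient for an extension of their formula to hold for all Weibull-type margins. In this extension the copula determines both the exponential rate and the powers to which the marginal prefactors are raised. No densities or conditional distributions are needed. Explicit formulas follow for non-singular Gaussian copulas, copulas with a non-zero upper tail dependence function, and symmetric bivariate Marshall--Olkin survival copulas. Under a locally uniform regular variation condition on the copula, we also obtain exact asymptotics for a wider class of margins in the Gumbel max-domain of attraction.

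\section{Introduction}

A loss which is subject to several random factors, such as inflation, an exchange rate or a volatility, has the form $Z=X_1\cdots X_n$ with positive risks $X_i$. These factors are seldom independent, and one would like to know how their dependence affects the probability that $Z$ is large. We study this question for Weibull-type risks, that is,
\begin{equation}\label{W}
\Fb_i(x)=\pk{X_i>x}\sim g_i(x)\exp(-L_ix^{p_i}),\qquad x\to\infty,
\end{equation}
where $L_i,p_i>0$, each $g_i$ is regularly varying at infinity, and $\sim$ means that the ratio of the two sides tends to 1.

For two independent risks and power functions $g_i$, the tail of $Z$ was found by Arendarczyk and D\k{e}bicki (2011); see also Liu and Tang (2010). Hashorva and Weng (2014) allowed dependence. Put
$A=(p_1L_1/(p_2L_2))^{1/(p_1+p_2)}$, $z_2=Ax^{p_1/(p_1+p_2)}$ and $z_1=x/z_2$. They assume that $g_1,g_2$ are ultimately monotone, that
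\begin{equation}\label{HW1}
\pk{X_1>x/y\mid X_2=y}=c(x,y)\Fb_1(x/y),\qquad K_1x^{\beta_1}\le c(x,y)\le K_2x^{\beta_2}
\end{equation}
for large $x$ and all $y>0$, and that for some $D>0$
\begin{equation}\label{HW2}
c(x,y)\sim Dx^{q_1}y^{q_2-q_1}\quad\text{uniformly for $y/z_2$ in a neighbourhood of }1.
\end{equation}
(Their condition is printed with an absolute error on an unspecified window; \eqref{HW2} is what their proof needs.) Their Theorem 2.1 states that
\begin{equation}\label{HW3}
\pk{Z>x}\sim Dz_1^{q_1}z_2^{q_2}\Bigl(\frac{2\pi p_2L_2z_2^{p_2}}{p_1+p_2}\Bigr)^{1/2}
g_1(z_1)g_2(z_2)\exp(-L_1z_1^{p_1}-L_2z_2^{p_2}).
\end{equation}
The exponential term is always that of independent risks. As they point out, even the Gaussian copula is therefore excluded.

For independent risks, D\k{e}bicki et al.\ (2013) removed the monotonicity assumption and allowed $n$ factors. Related results on independent light-tailed sums are in Balkema et al.\ (1993) and Asmussen et al.\ (2017). Under stronger dependence, exact asymptotics have been derived from a joint density: see Hashorva et al.\ (2015) and Ievlev (2026) for homogeneous functions of Gaussian and Weibullian vectors, and Richards and Tawn (2021) for sums of two risks with generalised Pareto tails. Wadsworth and Tawn (2013) and Tankov (2014) describe general copulas through the decay of the joint survival function along rays, and the latter deduces logarithmic asymptotics for certain functionals.

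In this paper we determine exactly which copulas admit a formula of the type
$$\pk{Z>x}\sim \ell(t_x)\,g_1(z_1)^{\gamma_1}\cdots g_n(z_n)^{\gamma_n}\,e^{-\kappa t_x}$$
for all margins \eqref{W} with given exponents $p_i$. Here $\ell$ is regularly varying, and $t_x,z_i,\gamma_i$ are defined in \eqref{par} below. The criterion, Theorem \ref{th1}, involves only first-order asymptotics of the joint survival function. It yields \eqref{HW3}, where $\gamma_1=\gamma_2=1$, without the monotonicity assumption and without the lower bound in \eqref{HW1}. It also covers copulas which change the rate $\kappa$, and copulas without a density. Theorem \ref{th2} goes beyond the margins \eqref{W}, under a locally uniform version of the condition of Wadsworth and Tawn (2013).

The proofs start from the fact that the integral of the joint survival function over a level surface of the product is a stop-loss moment of $\ln Z$. For $n=2$ this is a familiar actuarial identity, see Dhaene and Goovaerts (1996). We combine a perturbed version of it with a classical monotone density argument. Necessity is proved by comparing stop-loss transforms for different margins.

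The results and examples are in Section 2, and two applications are in Section 3. Section 4 contains the proofs.

\section{Main Results}

Fix $n\ge2$ and $p_1,\dots,p_n>0$, and put
$$p=\Bigl(\sum_{i=1}^n1/p_i\Bigr)^{-1},\qquad \theta_i=p/p_i,\qquad
H=\Bigl\{u\in\R^n:\sum_{i=1}^n\theta_iu_i=0\Bigr\}.$$
Thus $\sum_i\theta_i=1$. We equip $H$ with the measure $\mu(\dd u)=\prod_{i<n}\theta_i\,\dd u_i$. Operations and inequalities on vectors are componentwise, $|u|=\max_i|u_i|$, and $\tr u=\min(|u|,1)$.

Let $C$ be any $n$-dimensional copula. Let $E=(E_1,\dots,E_n)$ have copula $C$ and unit exponential margins, and write
$$\Cb(s)=\pk{E_1>s_1,\dots,E_n>s_n}.$$
If the margins of $X=(X_1,\dots,X_n)$ have atoms, any copula of $X$ may be used. Given $\kappa>0$, a vector $w\in(0,\infty)^n$ with $\prod_iw_i^{\theta_i}=1$, and margins \eqref{W}, set
\begin{equation}\label{par}
t_x=x^p\prod_{i=1}^nL_i^{\theta_i},\qquad z_i=(w_it_x/L_i)^{1/p_i},\qquad \gamma_i=\kappa\theta_i/w_i .
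\end{equation}
Note that $z_1\cdots z_n=x$.

\begin{theo}\label{th1}
Let $C$ be an arbitrary copula, let $\kappa,w$ be as above, and let $\ell>0$ be regularly varying at infinity. The following are equivalent.

(i) For every $\lambda\ge0$, as $t\to\infty$,
\begin{equation}\label{crit}
(\kappa t)^{n-1}\int_H\Cb\bigl((t-\lambda\tr u\ln t)\,we^u\bigr)\,\mu(\dd u)\sim\ell(t)e^{-\kappa t}.
\end{equation}

(ii) For every positive random vector $X$ with copula $C$ whose margins satisfy \eqref{W} with the exponents $p_1,\dots,p_n$, as $x\to\infty$,
\begin{equation}\label{main}
\pk{X_1\cdots X_n>x}\sim\ell(t_x)\prod_{i=1}^ng_i(z_i)^{\gamma_i}\exp(-\kappa t_x).
\end{equation}
\end{theo}

In examples, \eqref{crit} is checked by rescaling near the ray through $w$. The other rays need only a crude bound. For a set $M\subset H$, consider the condition
\begin{equation}\label{sep}
\limsup_{t\to\infty}t^{-1}\ln\Cb(te^u)<-\kappa\qquad\text{for each }u\in H\setminus M.
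\end{equation}

\begin{korr}\label{co1}
Assume \eqref{sep} with $M=\{\ln w\}$. Suppose that for some $r,\delta,K>0$ and some regularly varying $\ell_0>0$ the functions
$$f_t(v)=\frac{\Cb(twe^{v/t^r})}{\ell_0(t)e^{-\kappa t}},\qquad v\in H,$$
converge $\mu$-a.e.\ to a function $f$ with $\Lambda=\int_Hf\,\dd\mu>0$, and that $f_t(v)\le Ke^{-\delta|v|}$ for $|v|\le\delta t^r$ and large $t$. Then \eqref{main} holds for all margins \eqref{W}, with
$$\ell(t)=\Lambda\kappa^{n-1}t^{(n-1)(1-r)}\ell_0(t).$$
\end{korr}

Our second theorem allows more general margins and any compact set of dominant rays. A distribution $F$ with infinite right endpoint is in the Gumbel max-domain of attraction with scaling function $\omega$ if
\begin{equation}\label{gum}
\lim_{x\to\infty}\Fb(x+y/\omega(x))/\Fb(x)=e^{-y},\qquad y\in\R.
\end{equation}
For $q>0$, let $\mathcal G_q$ be the class of positive risks which satisfy \eqref{gum} with $\omega$ regularly varying of index $q-1$. Risks satisfying \eqref{W} belong to $\mathcal G_{p_i}$. Tails such as $\exp(-x^2+x)$ and $\exp(-x\ln x)$ are now allowed as well. Put
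$$J(x)=\int_{(0,\infty)^{n-1}}\pk{X_1>y_1,\dots,X_{n-1}>y_{n-1},\,X_n>\frac{x}{y_1\cdots y_{n-1}}}\prod_{i<n}\frac{\dd y_i}{y_i}.$$

\begin{theo}\label{th2}
Let $X$ have copula $C$ and $X_i\in\mathcal G_{p_i}$, $i\le n$. Suppose that \eqref{sep} holds for some $\kappa>0$ and some non-empty compact $M\subset H$, and that
\begin{equation}\label{ray}
\lim_{t\to\infty,\ s\to e^u}\frac{\Cb((t+y)s)}{\Cb(ts)}=e^{-\kappa y},\qquad u\in M,\ y\in\R,
\end{equation}
as a joint limit. Then $Z\in\mathcal G_p$, with scaling function $p|\ln J(x)|/x$, and
\begin{equation}\label{main2}
\pk{Z>x}\sim\bigl(p|\ln J(x)|\bigr)^{n-1}J(x).
\end{equation}
\end{theo}

\noindent{\bf Remarks:} a) The case $\lambda=0$ of \eqref{crit} is equivalent to \eqref{main} for exact Weibull margins. The cases $\lambda>0$ force the direction of $E$, given a large product, to lie within $o(1/\ln t)$ of $w$ with probability tending to 1. The proof that (ii) implies (i) uses only power functions $g_i$.

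b) For a single positive vector $X$ there is a criterion with no assumption on either margins or copula. By Lemma \ref{taub} and \eqref{Jid}, for $B,q>0$ and regularly varying $g$, we have $\pk{Z>x}\sim g(x)e^{-Bx^q}$ if and only if $J(x)\sim(Bqx^q)^{1-n}g(x)e^{-Bx^q}$.

c) Wadsworth and Tawn (2013) assume that $\Cb((t+y)s)/\Cb(ts)\to e^{-yV(s)}$ for each $s$. Then $V$ is monotone and homogeneous of degree one, hence continuous on $(0,\infty)^n$, and $V(s)\ge\max_is_i$. If the convergence is locally uniform on $(0,\infty)^n$, Theorem \ref{th2} applies with $\kappa=\min_HV(e^u)$ and $M$ the set of minimisers. In particular it applies to every extreme value survival copula, $\Cb=e^{-V}$, with no smoothness assumption on $V$.

\medskip
The following examples illustrate Corollary \ref{co1}. They are verified in Section 4.

\medskip\noindent{\bf Example 1.} Let $\kappa=\prod_i\theta_i^{-\theta_i}$, $w=\kappa\theta$, and $\Omega(s)=\Cb(s)e^{s_1+\dots+s_n}$. Suppose that, with $\ell_0$ regularly varying,
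\begin{equation}\label{near}
\limsup_{t\to\infty}t^{-1}\ln\Omega(twe^u)\le0\ \ (u\in H),\qquad
\lim_{t\to\infty,\ H\ni u\to0}\Omega(twe^u)/\ell_0(t)=1.
\end{equation}
Then \eqref{main} holds with all $\gamma_i=1$ and
$$\ell(t)=(2\pi\kappa t)^{(n-1)/2}(\theta_1\cdots\theta_n)^{1/2}\ell_0(t).$$
For $n=2$, condition \eqref{HW2} and the upper bound in \eqref{HW1} imply \eqref{near}, and \eqref{main} becomes \eqref{HW3}. Condition \eqref{near} is much weaker than theirs: it can hold with $\ell_0=1$ when each of $X_1,X_2$ is a deterministic function of the other.

\medskip\noindent{\bf Example 2.} Let $C$ be the Gaussian copula with any non-singular correlation matrix $\Sigma$. Let $\zeta$ minimise $\zeta^\top\Sigma^{-1}\zeta$ over $\{\zeta>0:\prod_i\zeta_i^{\theta_i}=1\}$, let $\kappa$ be the minimum, and put $w_i=\zeta_i^2$ and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$. For all margins \eqref{W},
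\begin{equation}\label{gauss}
\pk{Z>x}\sim\frac{\prod_{i=1}^n\bigl(\sqrt{4\pi w_it_x}\,g_i(z_i)\bigr)^{\gamma_i}}
{\sqrt{2\pi\kappa t_x\det(\mathrm{Id}+\Sigma\Gamma)}}\,\exp(-\kappa t_x).
\end{equation}
For instance, let $N_1,N_2$ be standard Gaussian with correlation $\rho$ and let $X_i=\max(N_i,1)$. The right side is then $(1+\rho)(8\pi x)^{-1/2}e^{-x/(1+\rho)}$. Doubling it, to account for the negative quadrant, gives the tail of $N_1N_2$ in Example 3 of Hashorva and Weng (2014), which their theorem does not cover.

\medskip\noindent{\bf Example 3.} Suppose that $C$ has a non-zero upper tail dependence function, that is, the limit $f(v)=\lim_{t\to\infty}e^t\,\Cb(t+v_1,\dots,t+v_n)$ exists for all $v\in\R^n$ and $f(0)>0$. This is the familiar setting of multivariate regular variation. For all margins \eqref{W}, with $w=(1,\dots,1)$,
$$\pk{Z>x}\sim\Bigl(\int_Hf\,\dd\mu\Bigr)\prod_{i=1}^ng_i(z_i)^{\theta_i}\exp(-t_x).$$

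\medskip\noindent{\bf Example 4.} Consider the Marshall--Olkin model $\Cb(s_1,s_2)=\exp(-\max(s_1,s_2)-b\min(s_1,s_2))$ with $0<b<1$, which has a singular component. Let $p_1\le p_2$. There is a phase transition at $p_1/p_2=b$. If $p_1/p_2<b$, then \eqref{main} holds with
$$\kappa=\theta_1^{-\theta_1}(b/\theta_2)^{\theta_2},\qquad w=(\kappa\theta_1,\kappa\theta_2/b),\qquad
\ell(t)=\sqrt{2\pi\theta_1\theta_2\kappa t}.$$
If $p_1/p_2=b$, the same holds with $\ell$ halved. If $p_1/p_2>b$, then \eqref{main} holds with
$$\kappa=1+b,\qquad w=(1,1),\qquad
\ell(t)=\frac{(1-b^2)\theta_1\theta_2}{(\theta_1-b\theta_2)(\theta_2-b\theta_1)}.$$

\section{Applications}

We extend the two applications given by Hashorva and Weng (2014).

Let $W$ be a standard Brownian motion, independent of a random volatility $\sigma>0$ and a random horizon $\mathcal T>0$. Suppose that $(\sigma^2,\mathcal T)$ has margins \eqref{W} and a copula satisfying \eqref{crit} for all $\lambda\ge0$. By Theorem \ref{th1}, $\pk{\sigma^2\mathcal T>x}\sim g(x)e^{-Lx^p}$, where $L=\kappa L_1^{\theta_1}L_2^{\theta_2}$ and $g(x)=\ell(t_x)g_1(z_1)^{\gamma_1}g_2(z_2)^{\gamma_2}$. The square of $\sup_{s\le\mathcal T}\sigma W(s)$ has the law of $\sigma^2\mathcal T\cdot W(1)^2$. The independent case of Example 1 therefore gives, with $a=(2Lp)^{-1/(1+p)}$,
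$$\pk{\sup_{s\le\mathcal T}\sigma W(s)>x}\sim\Bigl(\frac2{1+p}\Bigr)^{1/2}g\bigl(ax^{2/(1+p)}\bigr)
\exp\Bigl(-\Bigl(\frac1{2a}+La^p\Bigr)x^{2p/(1+p)}\Bigr).$$

Next consider the scaled elliptical vector
$$(Y_1,Y_2)=SR\,\bigl(O_1,\rho O_1+\sqrt{1-\rho^2}\,O_2\bigr),\qquad\rho\in(-1,1),$$
where $(O_1,O_2)$ is uniform on the unit circle and independent of the positive pair $(S,R)$. Put $c=\sqrt{2/(1+\rho)}$. Hashorva (2007) proved that if $SR$ satisfies \eqref{gum}, then
$$\pk{Y_1>x,Y_2>x}\sim\frac{c\,(1-\rho^2)^{3/2}}{2\pi(1-\rho)^2}\,\frac{\pk{SR>cx}}{x\,\omega(cx)}.$$
Hashorva (2010) proved that if, in addition, $\omega$ is regularly varying of index $p-1$, then the weak tail dependence coefficient of $(Y_1,Y_2)$ is $\chi=2c^{-p}-1$. Hence, whenever $(S,R)$ satisfies the assumptions of Theorem \ref{th2},
$$\pk{Y_1>x,Y_2>x}\sim\frac1\pi\sqrt{\frac{1+\rho}{1-\rho}}\int_0^\infty\pk{S>y,\,R>cx/y}\frac{\dd y}y,
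\qquad\chi=2\Bigl(\frac{1+\rho}2\Bigr)^{p/2}-1.$$
Hashorva and Weng (2014) found this value of $\chi$ for Weibull-type $S,R$ with the Farlie--Gumbel--Morgenstern copula. It is thus the same for all the copulas in Theorem \ref{th2}.

\section{Proofs}

We write $K,c$ for positive constants which may change from line to line. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as in Chapter 1 of Bingham et al.\ (1987).

Put $m(u)=\max_iu_i$ and $\theta_*=\min_i\theta_i$. Then
\begin{equation}\label{simplex}
m(u)\ge\theta_*|u|\quad(u\in H),\qquad \mu\{u\in H:m(u)<y\}=\frac{y_+^{n-1}}{(n-1)!}.
\end{equation}
Indeed, $m\ge0$ on $H$ and $-\theta_ju_j=\sum_{i\ne j}\theta_iu_i\le m(u)$. In the coordinates $a_i=\theta_i(y-u_i)$, the set in question is the simplex $\{a>0:\sum_ia_i=y\}$. The same volume formula, applied to $a_i=\ln(X_i/y_i)$, and Fubini's theorem show that for every positive vector $X$
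\begin{equation}\label{Jid}
J(x)=\frac{\EE\,(\ln(Z/x))_+^{n-1}}{(n-1)!}.
\end{equation}

The first lemma is a version of the monotone density theorem for de Haan's class $\Gamma$; compare Section 3.10 of Bingham et al.\ (1987).

\begin{lem}\label{taub}
Let $Y$ be a positive random variable, $k\ge1$ an integer, and $I(x)=\EE(\ln(Y/x))_+^k/k!$.

(a) Suppose that $I$ is finite and positive, $x\omega(x)\to\infty$, and $I(x+y/\omega(x))/I(x)\to e^{-y}$ for all $y\in\R$. Then the tail of $Y$ satisfies \eqref{gum}, and $\pk{Y>x}\sim(x\omega(x))^kI(x)$.

(b) For $B,q>0$ and regularly varying $g$, we have $\pk{Y>x}\sim g(x)e^{-Bx^q}$ if and only if $I(x)\sim(Bqx^q)^{-k}g(x)e^{-Bx^q}$.
\end{lem}

\noindent\textsc{Proof.} (a) Taking $k$ successive differences gives, for $h>0$,
$$\sum_{j=0}^k(-1)^j\binom kjI(xe^{jh})=\int_{[0,h]^k}\pk{Y>xe^{r_1+\dots+r_k}}\dd r.$$
The right side lies between $h^k\pk{Y>xe^{kh}}$ and $h^k\pk{Y>x}$. Put $a=1/(x\omega(x))$. Since $a\to0$ and $I$ is monotone, $I(xe^{ya})/I(x)\to e^{-y}$. Apply the two bounds with $h=\ve a$, at the points $xe^{(y-k\ve)a}$ and $xe^{ya}$ respectively. They show that all limit points of $a^k\pk{Y>xe^{ya}}/I(x)$ lie between
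$$e^{-y}\Bigl(\frac{1-e^{-\ve}}\ve\Bigr)^k\quad\text{and}\quad e^{-y+k\ve}\Bigl(\frac{1-e^{-\ve}}\ve\Bigr)^k.$$
Letting $\ve\downarrow0$, the limit is $e^{-y}$. By monotonicity we may replace $xe^{ya}$ by $x+y/\omega(x)$, and both claims follow.

(b) The ``if'' part is (a) with $\omega(x)=Bqx^{q-1}$. Conversely, with $a=1/(Bqx^q)$,
$$I(x)=a^k\int_0^\infty\pk{Y>xe^{ya}}\frac{y^{k-1}}{(k-1)!}\,\dd y.$$
The ratio $\pk{Y>xe^{ya}}/\pk{Y>x}$ tends to $e^{-y}$. By Potter's bounds it is at most $Ke^{-y/2}$ for large $x$, so dominated convergence applies. \QED

We decompose $E$ into a size and a direction:
$$E=Gwe^U,\qquad G=\prod_iE_i^{\theta_i},\qquad U\in H.$$
Further, we write
$$\Psi(t)=\ell(t)e^{-\kappa t},\qquad\Psi_\lambda(t)=\pk{G+\lambda\tr U\ln t>t}\quad(\lambda\in\R),$$
and we denote the integral in \eqref{crit} by $I_\lambda(t)$.

\begin{lem}\label{surf}
For each $\lambda\ge0$, relation \eqref{crit} holds if and only if $\Psi_\lambda(t)\sim\Psi(t)$.
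\end{lem}

\noindent\textsc{Proof.} Let $\psi_t(u)=\ln(t-\lambda\tr u\ln t)$. By \eqref{simplex}, $|\psi_t(u)-\psi_t(u')|\le\ve_t\,m(u-u')$ on $H$, where $\ve_t=\lambda\ln t/(\theta_*(t-\lambda\ln t))\to0$. Fubini's theorem gives
$$I_\lambda(t)=\EE\,\mu\{u\in H:m(u-U)+\psi_t(u)<\ln G\}.$$
Put $\Delta_t=\ln G-\psi_t(U)$. The random set above contains $\{u:(1+\ve_t)m(u-U)<\Delta_t\}$ and is contained in $\{u:(1-\ve_t)m(u-U)<\Delta_t\}$. By \eqref{simplex},
$$I_\lambda(t)=(1+o(1))\,\EE(\Delta_t)_+^{n-1}/(n-1)!\,.$$
Choose $t_0>1$ such that $\tau-a\ln\tau$ is positive and strictly increasing on $[t_0,\infty)$ for all $a\in[0,\lambda]$. Now take $a=\lambda\tr U$ and $Y=\inf\{\tau\ge t_0:\tau-a\ln\tau\ge G\}$. For $t\ge t_0$ the events $\{Y>t\}$ and $\{\Delta_t>0\}$ coincide and have probability $\Psi_\lambda(t)$. On this event
$$\Delta_t=\int_t^Y\frac{\tau-a}{\tau-a\ln\tau}\,\frac{\dd\tau}\tau=(1+o(1))\ln(Y/t),$$
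uniformly in $a$ and $Y$. Thus $I_\lambda(t)=(1+o(1))\EE(\ln(Y/t))_+^{n-1}/(n-1)!$, and Lemma \ref{taub}(b) with $q=1$, $B=\kappa$ applies. \QED

For margins \eqref{W} we may take $X_i=F_i^{\leftarrow}(1-e^{-E_i})$, where $F_i^\leftarrow$ is the quantile function. Put
$$T=\prod_i(L_iX_i^{p_i})^{\theta_i},\qquad h_i(y)=\ln g_i\bigl((y/L_i)^{1/p_i}\bigr),\qquad
\mathcal A_t=\{\max_iE_i\le(\kappa+1)t\}.$$
Then $\{Z>x\}=\{T>t_x\}$ and $\pk{\mathcal A_t^c}\le ne^{-(\kappa+1)t}$. By regular variation there are $a_i\in\R$ such that
\begin{equation}\label{h}
h_i(y)=O(\ln y),\qquad h_i(ye^v)-h_i(y)\to a_iv\quad\text{locally uniformly in }v.
\end{equation}

\begin{lem}\label{marg}
For large $t$, on the event $\mathcal A_t\cap\{\max(G,T)>t/2\}$ we have $|U|\le K$ and
\begin{equation}\label{exp}
T=G+\sum_{i=1}^n\frac{\theta_i}{w_i}e^{-U_i}h_i(E_i)+o(1)=G+O(\ln t).
\end{equation}
The error terms are uniform on this event.
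\end{lem}

\noindent\textsc{Proof.} We have $L_iX_i^{p_i}=\varphi_i(E_i)$, where $\varphi_i$ is the generalised inverse of the non-decreasing function $-\ln\pk{L_iX_i^{p_i}>y}=y-h_i(y)+o(1)$. By \eqref{h}, this function equals $s\pm\ve+o(1)$ at $y=s+h_i(s)\pm\ve$. Hence $\varphi_i(s)=s+h_i(s)+o(1)$.

On $\mathcal A_t$ all the $E_i$ and $\varphi_i(E_i)$ are at most $(\kappa+2)t$. If one of the weighted geometric means $G,T$ exceeds $t/2$, it follows that $E_i\ge ct$ for all $i$. Thus $U$ is bounded, and
$$T=G\prod_i\Bigl(1+\frac{h_i(E_i)+o(1)}{E_i}\Bigr)^{\theta_i}=G+\sum_i\theta_i\frac G{E_i}h_i(E_i)+o(1).$$
Finally, $G/E_i=e^{-U_i}/w_i$. \QED

\noindent\textsc{Proof of Theorem \ref{th1}.} By Lemma \ref{surf}, (i) says that $\Psi_\lambda\sim\Psi$ for all $\lambda\ge0$.

\emph{(i) implies (ii).} We first extend this relation to negative $\lambda$. For $\ve,N>0$,
$$\pk{t<G\le t+N,\ \tr U\ln t>\ve}\le\Psi_{N/\ve}(t+N)-\Psi_0(t+N)=o(\Psi(t)).$$
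Since $\Psi_0(t+N)\sim e^{-\kappa N}\Psi(t)$ and $N$ is arbitrary, $\pk{G>t,\ \tr U\ln t>\ve}=o(\Psi(t))$. For $\lambda>0$ this gives
$$\Psi_0(t+\lambda\ve)-o(\Psi(t))\le\Psi_{-\lambda}(t)\le\Psi_0(t).$$
Letting $\ve\downarrow0$, we obtain $\Psi_{-\lambda}\sim\Psi$.

Put $d=d(t)=\sum_i\theta_ih_i(tw_i)/w_i$, so that $d=O(\ln t)$. On $\mathcal A_t\cap\{|G-t|\le\sqrt t\}$ the vector $U$ is bounded, and \eqref{h} gives $h_i(E_i)=h_i(tw_i)+a_iU_i+o(1)$. By \eqref{exp} there is a constant $\lambda>0$ such that on this event
$$|T-G-d|\le\lambda\tr U\ln t+o(1).$$
Consequently, for $\ve>0$ and large $t$, the inclusions
$$\{G-\lambda\tr U\ln t>t-d+\ve\}\subset\{T>t\}\subset\{G+\lambda\tr U\ln t>t-d-\ve\}$$
hold there. They also hold on the rest of $\mathcal A_t$, where by Lemma \ref{marg} all three events coincide with $\{G>t\}$. As $\ln t\le2\ln(t-d\pm\ve)$, we get
$$\Psi_{-2\lambda}(t-d+\ve)-ne^{-(\kappa+1)t}\le\pk{T>t}\le\Psi_{2\lambda}(t-d-\ve)+ne^{-(\kappa+1)t}.$$
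The two bounds are asymptotic to $e^{\mp\kappa\ve}e^{\kappa d}\Psi(t)$. Let $\ve\downarrow0$. Since $e^{\kappa d(t_x)}=\prod_ig_i(z_i)^{\gamma_i}$, this proves \eqref{main}.

\emph{(ii) implies (i).} The choice $X_j=E_j^{1/p_j}$, $j\le n$, gives $\Psi_0\sim\Psi$. Now fix $i\le n$ and $b\in\R$, and put $a=bw_i/\theta_i$. Replace $X_i$ by $\varphi(E_i)^{1/p_i}$, where $\varphi$ is an increasing homeomorphism of $(0,\infty)$ with $\varphi(s)=s+a\ln s$ for large $s$. The copula is still $C$. Condition \eqref{W} holds with all $L_j=1$, $g_i(y)=y^{ap_i}$, and $g_j=1$ for $j\ne i$. Write $T_b$ for the corresponding variable $T$. By (ii), $\pk{T_b>t}\sim(tw_i)^{\kappa b}\Psi(t)$. Integrating this tail from $s=t+b\ln(tw_i)$ to infinity gives
\begin{equation}\label{sl}
\EE(T_b-s)_+\sim\Psi(t)/\kappa.
\end{equation}

Define
$$\mathcal D_t=\mathcal A_t\cap\{G>t/2\},\qquad\xi=e^{-U_i}\ln E_i-\ln(tw_i).$$
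Neither depends on $b$. For large $t$ we have $T_b\le2\max_jE_j$ on $\mathcal A_t^c$, so this event contributes $O(te^{-(\kappa+1)t})$ to \eqref{sl}. By Lemma \ref{marg}, the event $\mathcal A_t\setminus\mathcal D_t$ contributes nothing, while on $\mathcal D_t$
$$T_b-s=G-t+b\xi+o(1)$$
uniformly. Dropping the last error term changes the expectation by at most $o(1)\pk{T_b>s-1}=o(\Psi(t))$. Hence
$$\EE\bigl[(G-t+b\xi)_+;\mathcal D_t\bigr]\sim\Psi(t)/\kappa\qquad\text{for every }b\in\R.$$
Use this for $b$, $-b$ and $0$, together with the identity $(y+v)_++(y-v)_+-2y_+=(|v|-|y|)_+$. For every $b>0$ we find
\begin{equation}\label{conv}
\pk{\mathcal D_t,\ b|\xi|>|G-t|+1}\le\EE\bigl[(b|\xi|-|G-t|)_+;\mathcal D_t\bigr]=o(\Psi(t)).
\end{equation}
Next,
$$\xi=(e^{-U_i}-1)\ln(tw_i)+e^{-U_i}U_i+e^{-U_i}\ln(G/t).$$
On $\mathcal D_t$ the vector $U$ is bounded and $|\ln(G/t)|\le2|G-t|/t$. Therefore $|U_i|\ln t\le K(|\xi|+|G-t|/t)$ there for large $t$, with $K$ independent of $b$. Taking $b$ large in \eqref{conv} and summing over $i$, we obtain for every $\delta>0$
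\begin{equation}\label{conc}
\pk{\mathcal D_t,\ |U|\ln t>\delta(|G-t|+1)}=o(\Psi(t)).
\end{equation}

Finally, let $\lambda>0$ and $\delta\le1/(2\lambda)$. Suppose that $\mathcal A_t$ occurs and $G\le t<G+\lambda\tr U\ln t$. For large $t$ this implies $\mathcal D_t$. Outside the event in \eqref{conc} we then have $t-G<\lambda\delta(t-G+1)$, and so $t-G<2\lambda\delta$. Thus
$$\Psi_0(t)\le\Psi_\lambda(t)\le\Psi_0(t-2\lambda\delta)+o(\Psi(t)).$$
Letting $\delta\downarrow0$ gives $\Psi_\lambda\sim\Psi$. \QED

The next lemma shows that the pointwise condition \eqref{sep} is enough to discard the other rays.

\begin{lem}\label{out}
Assume \eqref{sep}, and let $F\subset H\setminus M$ be closed. Let $s(t,u)\in[0,\infty)^n$ be measurable in $u$, with $s(t,u)/t\to e^u$ locally uniformly on $H$. Suppose that for large $t$ we have $s_i(t,u)\ge te^{u_i/2}-1$ whenever $u_i\ge0$. Then for some $\eta>0$
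$$\int_F\Cb(s(t,u))\,\mu(\dd u)=O(e^{-(\kappa+\eta)t}).$$
\end{lem}

\noindent\textsc{Proof.} Since $\Cb(s)\le e^{-\max_is_i}$, the integrand is at most $\exp(1-te^{\theta_*|u|/2})$ by \eqref{simplex}. For large $N$, the region $|u|>N$ therefore contributes $O(e^{-(\kappa+1)t})$.

For each $u_0\in F$ there is $\kappa'>\kappa$ such that $\Cb(te^{u_0})\le e^{-\kappa't}$ for large $t$. Choose $\ve>0$ with $\kappa'e^{-2\ve}>\kappa$. For large $t$ and all $u$ with $|u-u_0|<\ve$ we have $s(t,u)\ge te^{-2\ve}e^{u_0}$, so the integrand is at most $\exp(-\kappa'e^{-2\ve}t)$. Finitely many such balls cover $F\cap\{|u|\le N\}$. \QED

\noindent\textsc{Proof of Corollary \ref{co1}.} Apply Lemma \ref{out} with $s(t,u)=te^u$ and translate by $\ln w\in H$. This shows that the region $|u|\ge\delta$ contributes $O(e^{-(\kappa+\eta)t})$ to $I_0(t)$. On the remaining region substitute $u=v/t^r$. Dominated convergence gives
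$$I_0(t)\sim\Lambda t^{-r(n-1)}\ell_0(t)e^{-\kappa t},$$
which is \eqref{crit} for $\lambda=0$. The same bounds show that the region $|u|>t^{-r/2}$ contributes $O(t^{-N}e^{-\kappa t})$ for every $N$. Now let $\lambda>0$ and $\tau=t-\lambda\ln t$. By the monotonicity of $\Cb$,
$$I_0(t)\le I_\lambda(t)\le I_0(t-\lambda\tau^{-r/2}\ln t)+\int_{|u|>\tau^{-r/2}}\Cb(\tau we^u)\,\mu(\dd u).$$
The first term on the right is asymptotic to $I_0(t)$. The second is $O(t^{\kappa\lambda-N}e^{-\kappa t})$ for every $N$. Hence \eqref{crit} holds for all $\lambda\ge0$, and Theorem \ref{th1} applies. \QED

\noindent\textsc{Proof of Theorem \ref{th2}.} By the von Mises representation (Resnick (1987), Section 1.1), $\Fb_i(y)\sim e^{-R_i(y)}$, where $R_i$ is continuously differentiable and $R_i'$ is asymptotic to the scaling function of $X_i$. Thus $R_i'$ is regularly varying of index $p_i-1$, and $yR_i'(y)/R_i(y)\to p_i$ by Karamata's theorem. For large $t$ let $b_i(t)=R_i^{-1}(t)$ and $b(t)=\prod_ib_i(t)$. Then $tb'(t)/b(t)\to1/p$. Put
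$$s_i(t,u)=-\ln\Fb_i\bigl(b_i(t)e^{u_i/p_i}\bigr),\qquad I(t)=\int_H\Cb(s(t,u))\,\mu(\dd u).$$
The substitution $y_i=b_i(t)e^{u_i/p_i}$ shows that $I(t)=p^{n-1}J(b(t))$. We have
$$\frac{\partial}{\partial t}R_i\bigl(b_i(t)e^{u_i/p_i}\bigr)
=e^{u_i/p_i}\frac{R_i'(b_i(t)e^{u_i/p_i})}{R_i'(b_i(t))}\to e^{u_i}$$
locally uniformly in $u$. Hence, for each $y\in\R$ and locally uniformly in $u$,
\begin{equation}\label{incr}
s(t,u)/t\to e^u,\qquad s(t+y,u)-s(t,u)\to ye^u.
\end{equation}
Since $yR_i'(y)/R_i(y)\ge p_i/2$ eventually, also $s_i(t,u)\ge te^{u_i/2}-1$ for $u_i\ge0$ and large $t$. So Lemma \ref{out} applies. In particular, $I(t)$ is finite for large $t$.

Take $u_0\in M$. By \eqref{ray}, $\ln\Cb(te^{u_0})\sim-\kappa t$. For large $t$ and $|u-u_0|<\ve$ we have $s(t,u)\le te^{2\ve}e^{u_0}$. As $\ve$ is arbitrary, $I(t)\ge e^{-(\kappa+o(1))t}$. By Lemma \ref{out}, $I(t)$ is therefore asymptotic to the integral over any fixed neighbourhood of $M$.

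Let $t\to\infty$ and $u\to u_0\in M$, and put $\tilde s=s(t,u)/t$, so that $\tilde s\to e^{u_0}$. By \eqref{incr}, for each $\ve>0$ we eventually have
$$(t+y-\ve)\tilde s\le s(t+y,u)\le(t+y+\ve)\tilde s.$$
Thus \eqref{ray} gives $\Cb(s(t+y,u))/\Cb(s(t,u))\to e^{-\kappa y}$. Since $M$ is compact, for each $\ve>0$ this ratio is within $\ve$ of $e^{-\kappa y}$ on some neighbourhood of $M$, for all large $t$. It follows that $I(t+y)/I(t)\to e^{-\kappa y}$, and hence that $\ln I(t)\sim-\kappa t$.

For $x=b(t)$ put $\omega(x)=p\kappa t/x$. This function is regularly varying of index $p-1$, and $\omega(x)\sim p|\ln J(x)|/x$. Moreover, $x+y/\omega(x)=b(t+y/\kappa+o(1))$. As $J$ is monotone, $J(x+y/\omega(x))/J(x)\to e^{-y}$. The theorem now follows from \eqref{Jid} and Lemma \ref{taub}(a). \QED

\noindent\textsc{Proofs for the examples.} If $Q$ is positive definite and $Q(1,\dots,1)^\top=\kappa\theta$, then
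\begin{equation}\label{gi}
\int_He^{-v^\top Qv/2}\mu(\dd v)=(2\pi)^{(n-1)/2}\,\theta_1\cdots\theta_n\,(\kappa/\det Q)^{1/2}.
\end{equation}
To see this, let $N$ be centred Gaussian with covariance $Q^{-1}$, and compute at $0$ the density of $\theta^\top N$, whose variance is $1/\kappa$.

\emph{Example 1.} We have $\Cb(twe^u)=\Omega(twe^u)\exp(-\kappa t\sum_i\theta_ie^{u_i})$. On $H\setminus\{0\}$ the sum exceeds 1 by Jensen's inequality. Near $0$ it equals $1+\sum_i\theta_iu_i^2/2+O(|u|^3)$. So Corollary \ref{co1} applies with $r=1/2$, and $\Lambda$ is given by \eqref{gi} with $Q=\kappa\,\mathrm{diag}(\theta)$.

Now let $n=2$. Then $p_1L_1z_1^{p_1}=p_2L_2z_2^{p_2}$ and $z_1z_2=x$, so the $z_i$ of \eqref{par} are those of the Introduction. Assume \eqref{HW2} and the upper bound in \eqref{HW1}. We have
$$\Pi(y):=\frac{\pk{X_1>y_1,X_2>y_2}}{\Fb_1(y_1)\Fb_2(y_2)}=\EE[c(y_1X_2,X_2)\mid X_2>y_2].$$
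Let $y_i\sim(tw_ie^{u_i}/L_i)^{1/p_i}$ with $u$ bounded and $t=t_x$. By \eqref{W} and the upper bound on $c$, the event $X_2>(1+\ve)y_2$ contributes $O(t^{-N})$ to this expectation, for all $\ve,N>0$. Hence $\Pi(y)$ is at most a power of $t$. By \eqref{HW2}, $\Pi(y)\sim Dz_1^{q_1}z_2^{q_2}$ as $t\to\infty$ and $u\to0$.

By \eqref{W} we can choose points $y^\pm$ of the above form with
$$-\ln\Fb_i(y_i^-)\le tw_ie^{u_i}\le-\ln\Fb_i(y_i^+),$$
where both gaps tend to $0$. Then $(1+o(1))\Pi(y^+)\le\Omega(twe^u)\le(1+o(1))\Pi(y^-)$. This proves \eqref{near} with $\ell_0(t_x)=Dz_1^{q_1}z_2^{q_2}$. Since $\kappa\theta_it_x=L_iz_i^{p_i}$ and $\theta_1=p_2/(p_1+p_2)$, formula \eqref{main} is \eqref{HW3}.

For the last claim we adapt a construction of Kimeldorf and Sampson (1978). Let $B_j=(e^{-\sqrt{j+1}},e^{-\sqrt j}]$, $j\ge0$. Split $B_j$ into intervals $B_{jk}$, $k\ge0$, of lengths $|B_j||B_k|$. The map $\phi$ which translates each $B_{jk}$ onto $B_{kj}$ is a measure-preserving involution, up to a null set. Put $e^{-E_2}=\phi(e^{-E_1})$ and $X_i=E_i^{1/p_i}$. Then $\Omega(\sqrt j,\sqrt k)=1$ for all $j,k$. As $\Cb$ is monotone and $\sqrt{j+1}-\sqrt j\to0$, we get $\Omega(s)\to1$ as $\min_is_i\to\infty$.

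\emph{Example 2.} Put $P=\Sigma^{-1}$. The minimiser $\zeta$ exists by coercivity. Lagrange's condition gives $\zeta_i(P\zeta)_i=\kappa\theta_i$, so $(P\zeta)_i=\gamma_i\zeta_i>0$. Let $N$ be centred Gaussian with covariance $\Sigma$ and density $\phi_\Sigma$. Then $\Cb(s)=\pk{N>q}$, where $q_i^2=2s_i-\ln(4\pi s_i)+o(1)$ as $s_i\to\infty$.

The event $N>q$ implies $(P\zeta)^\top N>(P\zeta)^\top q$, and $(P\zeta)^\top N$ has variance $\kappa$. Hence, for $u\in H\setminus\{0\}$,
$$\limsup_{t\to\infty}t^{-1}\ln\Cb(twe^u)\le-\kappa\Bigl(\sum_i\theta_ie^{u_i/2}\Bigr)^2<-\kappa.$$
For $s=twe^u$ with $|u|$ small, all $(Pq)_i$ tend to infinity. As in Savage (1962),
$$\pk{N>q}=\phi_\Sigma(q)\int_{(0,\infty)^n}e^{-y^\top Pq-y^\top Py/2}\,\dd y\sim\frac{\phi_\Sigma(q)}{\prod_i(Pq)_i}.$$
Inserting the expansion of $q$ gives, uniformly for small $|u|$,
$$\Cb(twe^u)=\ell_0(t)\exp\Bigl(-t\sum_{i,j}P_{ij}\zeta_i\zeta_je^{(u_i+u_j)/2}+O(|u|\ln t)+o(1)\Bigr),$$
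where $\ell_0(t)=(\det\Sigma)^{-1/2}\prod_i\gamma_i^{-1}(4\pi w_it)^{(\gamma_i-1)/2}$. On $H$ the double sum equals $\kappa+u^\top Qu/2+O(|u|^3)$, with
$$Q=\tfrac12\,\mathrm{diag}(\zeta)(P+\Gamma)\,\mathrm{diag}(\zeta).$$
This matrix is positive definite and $Q(1,\dots,1)^\top=\kappa\theta$. So Corollary \ref{co1} applies with $r=1/2$ and $\Lambda$ given by \eqref{gi}. The relations $\theta_i/\gamma_i=w_i/\kappa$ and $\det\Sigma\,\det Q=2^{-n}\det(\mathrm{Id}+\Sigma\Gamma)\prod_iw_i$ then yield \eqref{gauss}.

\emph{Example 3.} Take $\kappa=r=1$ and $\ell_0=1$. Adding $\ve$ to every coordinate of $v$ multiplies $f(v)$ by $e^{-\ve}$. Together with monotonicity, this shows that $f>0$ and, as $te^{v_i/t}=t+v_i+o(1)$, that $f_t\to f$. The remaining assumptions follow from $\Cb(te^u)\le\exp(-te^{m(u)})\le\exp(-t-t\theta_*|u|)$.

\emph{Example 4.} Write $u=(y/\theta_1,-y/\theta_2)$, so that $\mu(\dd u)=\dd y$, and note that $p_1/p_2=\theta_2/\theta_1$. We have $\Cb=e^{-V}$ with $V(s)=\max(s_1+bs_2,\,s_2+bs_1)$. The function $V(we^u)$ is convex in $y$, so it suffices to examine it near $y=0$.

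If $\theta_2<b\theta_1$, then $w_1>w_2$ and $V(we^u)=\kappa+\kappa y^2/(2\theta_1\theta_2)+O(|y|^3)$. We take $r=1/2$ and get $\Lambda=\sqrt{2\pi\theta_1\theta_2/\kappa}$. If $\theta_2=b\theta_1$, this expansion holds for $y\ge0$. For $y<0$ the function grows in $|y|$ with initial slope $1/\theta_2-b/\theta_1>0$, so $f$ vanishes there and $\Lambda$ is halved. If $\theta_2>b\theta_1$, both initial slopes $1/\theta_1-b/\theta_2$ and $1/\theta_2-b/\theta_1$ are positive. We take $r=1$, and $\Lambda$ is the sum of their reciprocals. In each case Corollary \ref{co1} applies with $\ell_0=1$. \QED

\end{document}
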